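# When Discriminative Learning of Bayesian Networks with Hidden Variables Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

For fully observed Bayesian network classifiers such as Naive Bayes and TAN, maximizing the conditional likelihood is equivalent to logistic regression. We ask when this remains true for discrete networks with hidden variables, and answer with a condition on the d-separations of the network.

If the condition fails, the classifier model is not a logistic regression model, however many values (at least two) each variable has. If, in addition, the class is binary or has no hidden parent, there are data on which hill climbing can be trapped below the optimum.

If the condition holds, the classifier model is exactly an unconstrained logistic regression model, provided that the network is maximal and each hidden variable has at least an explicitly given number of values. Both provisos can always be met by enlarging the network without changing its d-separations among observed variables. The equivalence holds even when the joint distributions obey Bell-type inequalities. Without maximality, the graph alone does not determine whether the equivalence holds.

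## 1 Introduction

A Bayesian network that is used as a classifier is naturally trained by maximizing the conditional likelihood of the class [Friedman et al., 1997; Greiner et al., 2005]. Wettig et al. [2003] and Roos et al. [2005] found a structural condition under which this problem is a logistic regression with free parameters, and hence has no non-global local maxima. Their theorem requires every variable to be observed. Yet hidden variables are a standard way to model dependence among features [Monti and Cooper, 1999; Zhang et al., 2004], and for incomplete data the general problem is NP-hard [Greiner et al., 2005].

There is reason to doubt that the theorem extends. Summing out hidden variables leaves a set of distributions cut out by inequalities as well as by independencies, and in general no fully observed network represents this set [Evans, 2018; 2023]. For example, give each pair among three features its own hidden cause. This 'triangle' implies no independence, but it cannot approximate three equal fair coins [Steudel and Ay, 2015; Fritz, 2012]. So one cannot reduce the problem to a fully observed network with the same joint distributions.

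Our main result (Thm. 2) is that, under a condition on adjacencies and with enough hidden values, all such inequalities disappear from the conditional model. What remains is exactly a logistic regression model. In particular, if the class is a parent of every feature, then hidden causes shared by only two features each suffice to represent every positive classifier.

Our second result (Thm. 3) is a converse that holds for all numbers of observed and hidden values. If a certain kind of d-separation is present, the classifier model is not a logistic regression model for any choice of covariates. When the class is binary or has no hidden parent, the conditional likelihood can then have non-global local maxima on the closure of the model.

For *maximal* networks with enough hidden values, the two results leave no gap (Cor. 1). Moreover, every network can be enlarged to such a network with the same observed d-separations (Cor. 2). Theorem 4 shows that maximality cannot be dropped.

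Several ingredients are known. The comparison of conditional Bayesian networks with logistic regression goes back to [Heckerman and Meek, 1997]. We use the factorization of Tian and Pearl [2002] and the notion of maximality of Richardson and Spirtes [2002]. Varando et al. [2018] express conditional independence as a linear constraint on log-odds, as we do in one step of Theorem 3.

The closest work on hidden variables is that of Evans [2018], who determines the dimension of the joint model by perturbing independent variables. Another step of Theorem 3 adapts that perturbation. Such local arguments reach only classifiers near the uniform one. To reach all of them, we let the hidden variables guess rare events that the features then verify. A similar device appears in detection-loophole models of Bell experiments [Pearle, 1970; Massar and Pironio, 2003]. Those models discard the failed trials, whereas we must obtain the right prediction on every outcome. We know of no earlier structural criterion for the equivalence in the presence of hidden variables.

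Section 2 defines the networks and their L-models, and Section 3 records what we need about logistic regression. Section 4 states the results and Section 5 discusses their limits. The longer proofs are in Appendix A.

## 2 Networks with Hidden Variables and the L-model

Let $\mathcal B$ be a directed acyclic graph whose nodes are observed variables $X_0,\dots,X_M$ and finitely many hidden variables. Each node $a$ takes values in $\{1,\dots,n_a\}$, where $n_a\ge2$. We identify observed variables with their indices. The class is $X_0$, and the other observed variables are the features.

An observed configuration is written $w=(y,x)$, where $y=w_0$ is the class value and $x$ is the feature vector. Its restriction to a set $A$ is $w_A$. Each data record is one configuration $w$.

Let $\Theta^{\mathcal B}$ consist of the choices of conditional probability tables under which every $w$ has positive probability. The *classifier model* is

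$$\mathcal M^{\mathcal B}=\{p_\theta:\theta\in\Theta^{\mathcal B}\},\qquad p_\theta(y\mid x)=P_\theta(X_0=y\mid x),$$

where the hidden variables are summed out. If $w$ occurs $N(w)$ times in the data, the conditional log-likelihood is

$$\ell(p)=\sum_w N(w)\log p(y\mid x).$$

We use the latent projection of Verma and Pearl [1990]. For a node $a$ and an observed variable $v\ne a$, write $a\Rightarrow v$ if there is a directed path from $a$ to $v$ whose interior nodes, if any, are all hidden. For observed $v$, hidden $U$ and an observed set $A$, put

$$\mathrm{Pa}(v)=\{u\text{ observed}:u\Rightarrow v\},\qquad \mathrm{Ch}(U)=\{v:U\Rightarrow v\},\qquad \mathrm{Fa}(A)=A\cup\bigcup_{v\in A}\mathrm{Pa}(v).$$

For distinct observed $u,v$, write $u\leftrightarrow v$ if both lie in some $\mathrm{Ch}(U)$. We say that $u$ *points to* $v$ if $u\Rightarrow v$ or $u\leftrightarrow v$. Two variables are *adjacent* if one points to the other.

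The connected components of $\leftrightarrow$ are the *districts*. The *family* of a district $D$ is $\mathrm{Fa}(D)$, and it is a *class family* if it contains $0$. Without hidden variables, the class families are the usual families of the class and of its children.

The *L-model* $\mathcal M^L$ has one free real table $\lambda_F$ for each class family $F$:

$$p(y\mid x)\ \propto\ \exp\sum_F\lambda_F(w_F).\tag{1}$$

Without hidden variables this is the L-model of Wettig et al. [2003].

**Theorem 1.** $\mathcal M^{\mathcal B}\subseteq\mathcal M^L$.

*Proof.* We recall the factorization of Tian and Pearl [2002]. Hidden nodes with $\mathrm{Ch}(U)=\emptyset$ sum out to one. For a district $D$, let $D^+$ consist of $D$ and the hidden nodes with $\emptyset\ne\mathrm{Ch}(U)\subseteq D$. These sets partition the remaining nodes. A parent of a node in $D^+$ is either a hidden node of $D^+$ or a member of $\mathrm{Fa}(D)$. Hence the sum over hidden values splits as $P_\theta(w)=\prod_DQ_D(w_{\mathrm{Fa}(D)})$, with positive factors. The factors that do not involve $y$ cancel from $p_\theta(y\mid x)$. ∎

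Two more notions are needed. For a hidden node $U$, let $T_U$ be the set of features in $\mathrm{Fa}(\mathrm{Ch}(U))$, and let $m_U=\prod_{i\in T_U}n_i$. The hidden variables are *ample* if each of them satisfies

$$n_U\ \ge\ m_U\cdot(\text{number of configurations of the parents of }U\text{ in }\mathcal B).\tag{2}$$

For a hidden root the second factor is one.

The network is *maximal* if every two non-adjacent observed variables are d-separated by some set of observed variables. Fully observed networks are maximal. So are the networks obtained from directed maximal ancestral graphs by replacing each bidirected edge with a hidden parent [Richardson and Spirtes, 2002].

We use the following form of d-separation [Lauritzen et al., 1990; Richardson, 2003]. An observed set $W$ is *ancestral* if it contains all observed ancestors of its members. Its districts are the components of $\leftrightarrow$ restricted to $W$. Let $H_W$ be the undirected graph on $W$ that joins two variables whenever they lie in the family of a common district of $W$. Then an observed set $Z$ d-separates $u$ and $v$ if and only if it separates them in $H_W$, where $W$ is the smallest ancestral set containing $Z\cup\{u,v\}$.

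## 3 The L-model as Logistic Regression

A positive classifier is determined by its log-odds

$$f(y,x)=\log\frac{p(y\mid x)}{p(1\mid x)}.$$

We call a set of positive classifiers a *logistic regression model* if its log-odds form a linear space. This covers multinomial logistic regression on any covariates computed from $x$. The L-model is such a model, with the indicators of the configurations of the sets $F\setminus\{0\}$ as covariates. We write $\mathcal L$ for its space of log-odds.

The likelihood need not attain its supremum. We therefore also consider closures $\overline{\mathcal M}$ within the compact set of all conditional distributions. On that set $\ell$ is continuous, with values in $[-\infty,0]$. The following is standard.

**Proposition 1.** *On the closure of a logistic regression model $\mathcal M$, every local maximum of $\ell$ is global. If all counts $N(w)$ are positive, the maximizer is unique.*

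*Proof.* Let $p,p'\in\overline{\mathcal M}$, with $p'$ positive. For $0<s<1$ let $p_s(y\mid x)\propto p(y\mid x)^{1-s}p'(y\mid x)^s$. Then $p_s\in\overline{\mathcal M}$, and $p_s\to p$ as $s\to0$. Hölder's inequality gives

$$\ell(p_s)\ge(1-s)\ell(p)+s\,\ell(p').$$

Since $\mathcal M$ is dense in its closure and has finite likelihood, the first claim follows. If all counts are positive, then maximizers are positive, and the inequality is strict for positive $p\ne p'$. ∎

So when $\mathcal M^{\mathcal B}=\mathcal M^L$, discriminative learning is a concave problem in the parameters (1), and it needs no inference over the hidden variables. It remains to find out when this equality holds.

## 4 Main Results

We state one condition on separations and one on adjacencies.

**Condition S.** No class family contains two variables $u,v$ that are d-separated by an observed set $Z$ with $0\in Z\cup\{u,v\}$.

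**Condition A.** Any two non-adjacent members of a class family are features that both point to the class.

**Remark.** Without hidden variables, Condition A is equivalent to Condition 1 of Wettig et al. [2003], which says that every child $j$ of the class has a parent $i$ with $\mathrm{Pa}(j)\subseteq\mathrm{Fa}(i)$. One direction is Lemma 1 in the appendix, applied to the set $\mathrm{Pa}(j)$. The other follows by induction along a topological order.

**Example 1.** Let the class be a parent of every feature. Give each pair of features $i,j$ a hidden root parent $U_{ij}$, which is ample if it has $n_in_j$ values. There is a class family containing all observed variables, and all pairs are adjacent. So Condition A holds, and $\mathcal M^L$ is the set of all positive classifiers.

For $M=3$, the features follow the triangle model within each class. If we delete $U_{13}$, the families stay the same, but the class now d-separates $X_1$ from $X_3$. So Condition S fails.

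Condition A also holds for mixture-augmented Naive Bayes [Monti and Cooper, 1999] and hierarchical Naive Bayes [Zhang et al., 2004]. In both, the members of each class family are pairwise adjacent.

**Proposition 2.**

*(a) A maximal network that satisfies Condition S satisfies Condition A.*

*(b) Every network can be made maximal by adding arcs and hidden roots, without changing its class families or its d-separations among observed variables.*

*Proof.* (a) By maximality and Condition S, the class is adjacent to every other member of a class family $F$. Suppose that the features $u,v\in F$ are non-adjacent and that $u$ does not point to the class. Then $0\Rightarrow u$. Let $Z$ d-separate $u$ and $v$. The corresponding ancestral set $W$ contains $0$, and $u,0,v$ is a path in $H_W$. Hence $0\in Z$, contrary to Condition S.

(b) Let $u,v$ be non-adjacent and not d-separated by any observed set. Let $W$ be the smallest ancestral set containing them. Since $W\setminus\{u,v\}$ does not separate them, both lie in the family of a district $D$ of $W$.

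Name the two variables so that $v$ is not an ancestor of $u$. Then $v$ is an ancestor of no other member of $W$, so $v\in D$. If $u$ is an ancestor of $v$, add the arc $u\to v$. Otherwise $u\in D$ as well, and we add a hidden root with children $u$ and $v$.

Ancestry among observed variables is unchanged. An ancestral set containing both $u$ and $v$ contains $W$, so no ancestral set changes its districts or their families. Thus the d-separations and the class families are unchanged. Repeat until the network is maximal. ∎

This completion uses one d-separation test per pair of variables. We can now state the two main results, both proved in Appendix A.

**Theorem 2.** *If $\mathcal B$ satisfies Condition A and its hidden variables are ample, then $\mathcal M^{\mathcal B}=\mathcal M^L$.*

The proof also gives a learning method. First fit the logistic regression (1). Then insert the fitted log-odds into the explicit tables (4) and (5). These contain a small parameter $t$, and they reproduce the log-odds with error $O(t)$.

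**Theorem 3.** *Let $\mathcal B$ be any network that violates Condition S. Neither maximality nor ampleness is assumed.*

*(a) There is a data set with all counts positive for which $\ell$ has at least two global maximizers on $\overline{\mathcal M^{\mathcal B}}$. Hence $\mathcal M^{\mathcal B}$ is not a logistic regression model, and on these data the supremum of $\ell$ over $\mathcal M^{\mathcal B}$ is strictly smaller than over $\mathcal M^L$.*

*(b) Suppose that $n_0=2$ or that $X_0$ has no hidden parent. Then there is a data set for which $\ell$ has a non-global local maximum on $\overline{\mathcal M^{\mathcal B}}$. For these data there are $\delta>0$ and a non-empty open subset of $\Theta^{\mathcal B}$ with the following property: every continuous path in $\Theta^{\mathcal B}$ that starts there and never decreases $\ell$ stays at least $\delta$ below the supremum.*

The trap in (b) is a property of the set of classifiers, so no continuous change of parameters removes it. Combining the two theorems with Propositions 1 and 2(a) gives the characterization.

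**Corollary 1.** *For a maximal network with ample hidden variables, the following are equivalent:*

1. *Condition S holds.*
2. *Condition A holds.*
3. *$\mathcal M^{\mathcal B}=\mathcal M^L$.*
4. *$\mathcal M^{\mathcal B}$ is a logistic regression model.*

*If $n_0=2$ or $X_0$ has no hidden parent, these are also equivalent to:*

5. *For every data set, all local maxima of $\ell$ on $\overline{\mathcal M^{\mathcal B}}$ are global.*

In the special case without hidden variables, this includes the necessity of Condition 1, about which Wettig et al. [2003] asked.

An *enlargement* of a network is obtained by adding arcs, hidden nodes and hidden values.

**Corollary 2.** *An arbitrary network satisfies Condition S if and only if it has an enlargement with the same observed d-separations whose classifier model is a logistic regression model. That model can be taken to be the L-model of the original network.*

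*Proof.* If Condition S holds, apply Proposition 2(b), add hidden values in topological order until (2) holds, and use Corollary 1. Conversely, enlargement can only increase class families. So a violation of Condition S persists as long as the d-separations are kept, and Theorem 3(a) applies. ∎

One might hope that Condition S and ampleness suffice without maximality. In fact, for non-maximal networks no criterion can look at the graph alone.

**Theorem 4.** *Let $\mathcal B$ be the network $X_1\to X_2\to X_0$ with an ample hidden root parent of $X_2$ and $X_0$, and let $n_0=2$. This network satisfies Condition S. If $n_1\le n_2$, then $\mathcal M^{\mathcal B}=\mathcal M^L$. If $n_1\ge2^{n_2}$, then $\mathcal M^{\mathcal B}\ne\mathcal M^L$.*

## 5 Concluding Remarks

For maximal networks with ample hidden variables, the observed d-separations and the class families decide whether discriminative learning is logistic regression. The inequalities that make the joint model complicated play no part. The reason is that the conditional likelihood ignores the distribution of the features, which the network is free to choose so that the inequalities do not interfere.

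This freedom has a price. Our parameters make the features nearly constant, so they are good for classification and poor as a model of the features.

Three cases are not settled here:

- For networks that satisfy Condition S but have fewer hidden values than (2) requires, we give no criterion.
- For networks that satisfy Condition S but not Condition A, the answer can depend on the numbers of observed values, and we have not determined how.
- When the class has three or more values and also a hidden parent, Theorem 3 gives several global maxima, but we have not shown that non-global local maxima occur.

## A Proofs

For a set $A\ni0$ of observed variables and $v\in A$, put

$$R(v,A)=\mathrm{Fa}(v)\cup\bigcup\{\mathrm{Fa}(u):u\in A\setminus\{0\},\ u\leftrightarrow v\}.$$

Call $v$ a *witness* of $A$ if $A\subseteq R(v,A)$ and either $v=0$ or $0\Rightarrow v$.

**Lemma 1.** *Under Condition A, every subset $A\ni0$ of a class family has a witness.*

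*Proof.* Suppose that $0$ is not a witness. Let $s$ be the last element of $A\setminus R(0,A)$ in a topological order. Then $s$ does not point to the class. By Condition A it is adjacent to every other member of $A$, and in particular $0\Rightarrow s$.

Assume that some $u\in A$ lies outside $R(s,A)$. Then $u$ does not point to $s$, so $s\Rightarrow u$. By the choice of $s$ we have $u\in R(0,A)$. Since $u$ is a proper descendant of the class, $u\notin\mathrm{Fa}(0)$. Hence $u\in\mathrm{Fa}(c)$ for a feature $c\in A$ with $c\leftrightarrow0$.

Now $c$ is a proper descendant of $s$, which excludes $c\Rightarrow s$. Also $s\Rightarrow c$ is excluded, because it would put $s$ in $R(0,A)$. Since $s$ and $c$ are adjacent, $c\leftrightarrow s$. But then $u\in\mathrm{Fa}(c)\subseteq R(s,A)$, a contradiction. So $s$ is a witness. ∎

### Proof of Theorem 2

By (2), each hidden node $U$ can store the values of its parents together with a fresh independent variable $\xi^U$ that has $m_U$ values. The table of an observed variable $v$ can then depend in any way on $w_{\mathrm{Pa}(v)}$ and on the variables $\xi^U$ with $U\Rightarrow v$ (compare [Evans, 2016]). We specify the network in these terms.

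**Stage 1: the tables.** Let $f\in\mathcal L$. For $A\ni0$ define

$$g_A(y,x)=\sum_{C\subseteq A\setminus\{0\}}(-1)^{|A|-1-|C|}f\bigl(y,x^{[C]}\bigr),$$

where $x^{[C]}$ agrees with $x$ on $C$ and equals $1$ elsewhere. The function $g_A$ is linear in $f$ and depends only on $w_A$. It vanishes whenever $x_i=1$ for some feature $i\in A$. It is identically zero unless $A$ lies in a class family. Möbius inversion gives

$$f=\sum_Ag_A,\tag{3}$$

where $A$ ranges over the subsets of class families that contain $0$. Using Lemma 1, assign each such $A$ to one witness.

Fix a small $t>0$. Let $\xi^U$ be a random configuration of the features in $T_U$, with independent coordinates. Each coordinate takes each value other than $1$ with probability $t$, and takes the value $1$ otherwise.

The *view* of an observed variable $v$ is the feature vector $x^v$ given by

$$x^v_i=\begin{cases}x_i,&i\in\mathrm{Fa}(v),\\ \max\bigl(\{1\}\cup\{\xi^U_i:U\Rightarrow v,\ i\in T_U\}\bigr),&\text{otherwise.}\end{cases}$$

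Its *score* $s_v(y)$ is the sum of $g_A(y,x^v)$ over the sets $A$ assigned to $v$. The class takes the value $y$ with probability

$$e^{s_0(y)}\Big/\sum_{y'}e^{s_0(y')}.\tag{4}$$

A feature $v$ takes a value $x_v\ne1$ with probability

$$t\,e^{s_v(y)}\cdot\mathbf 1\bigl[\xi^U_i=x_i\text{ for all }U\Rightarrow v\text{ and all features }i\in\mathrm{Fa}(v)\bigr],\tag{5}$$

and takes the value $1$ with the remaining probability.

Each table uses only information available to its node. In particular, (5) depends on $y$ only if $v$ is a witness, and then $0\Rightarrow v$. For $f$ in a bounded set and $t$ small enough, these are valid probability tables. All estimates below are uniform over that bounded set.

**Stage 2: the classifier.** Fix $w=(y,x)$, and let $E=\{i\ge1:x_i\ne1\}$. By (5), a value of $\xi$ contributes to $P(w)$ only if

$$\xi^U_i=x_i\quad\text{for every }U,\text{ every }v\in E\cap\mathrm{Ch}(U)\text{ and every feature }i\in\mathrm{Fa}(v).\tag{6}$$

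The event (6) has a positive probability $\pi_t(x)$ that does not depend on $y$. Let $\xi^*$ be the value that satisfies (6) and has all unconstrained coordinates equal to $1$. Given (6), we have $\xi=\xi^*$ with probability $1-O(t)$.

On the event (6), each feature outside $E$ contributes a factor $1-O(t)$. The product of all observed tables lies between two positive constant multiples of $t^{|E|}$. Therefore

$$P(w)=\frac{\pi_t(x)\,t^{|E|}}{\sum_{y'}e^{s_0(y')}}\ \exp\Bigl(\sum_{v\in E\cup\{0\}}s_v(y)\Bigr)\,\bigl(1+O(t)\bigr),\tag{7}$$

with the scores evaluated at $\xi^*$. In particular $P(w)>0$. Neither $\xi^*$ nor the views depend on $y$, so the fraction in (7) depends only on $x$.

We claim that the exponent in (7) equals $f(y,x)$. At $\xi^*$ we have $x^v_i\in\{1,x_i\}$ for all $v$ and $i$. Moreover, by (6), $x^v_i=x_i$ whenever $i\in\mathrm{Fa}(v)$ or $i\in\mathrm{Fa}(u)$ for some $u\in E$ with $u\leftrightarrow v$. Consider a set $A$ assigned to $v$.

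- If $A\setminus\{0\}\subseteq E$, then $v\in E\cup\{0\}$. Since $v$ is a witness, $x^v$ agrees with $x$ on $A\setminus\{0\}$. So $A$ contributes $g_A(y,x)$ to the exponent.
- Otherwise some feature $i\in A$ has $x_i=1$, and hence $x^v_i=1$. So $A$ contributes nothing, and $g_A(y,x)=0$ too.

The claim follows from (3). Thus the log-odds $\Phi_t(f)$ of the network satisfy

$$\|\Phi_t(f)-f\|_\infty=O(t).\tag{8}$$

**Stage 3: exactness.** Fix $f^*\in\mathcal L$, and let $K$ be the closed unit ball around $f^*$ in $\mathcal L$. Choose $t$ so small that the tables are valid and the error (8) is at most $1$ throughout $K$. The map $\Phi_t$ is continuous on $K$, and by Theorem 1 it takes values in $\mathcal L$. Hence

$$f\mapsto f^*+f-\Phi_t(f)$$

maps $K$ continuously into itself. By Brouwer's theorem it has a fixed point $f$, and then $\Phi_t(f)=f^*$. This proves $\mathcal M^L\subseteq\mathcal M^{\mathcal B}$, and Theorem 1 gives equality. ∎

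### Proof of Theorem 3

Let the class family $\mathrm{Fa}(D)$, the pair $u,v$ and the set $Z$ violate Condition S. Put $J=\{0,u,v\}$, which has two or three elements, and write $\mathcal C=\overline{\mathcal M^{\mathcal B}}$. Let $\sigma(1)=1$, $\sigma(2)=-1$, and $\sigma(k)=0$ for $k>2$. Define

$$\chi(w)=\prod_{i\in J}\sigma(w_i),\qquad\Lambda(p)=\sum_w\chi(w)\log p(y\mid x).$$

Note that $\sum_w\chi(w)h(w)=0$ whenever $h$ does not depend on some variable of $J$.

**Stage 1.** *If $p\in\mathcal C$ is positive for $y\in\{1,2\}$ and depends only on $w_J$, then $\Lambda(p)=0$.*

Given $\eta>0$, choose $\theta$ with $|\log p_\theta-\log p|\le\eta$ for $y\in\{1,2\}$. Let $I$ be the set of features in $Z\cup\{u,v\}$. The probability $P_\theta(y\mid x_I)$ is an average of values $p_\theta(y\mid x')$ with $x'_I=x_I$. So its logarithm is also within $\eta$ of $\log p(y\mid x)$.

Since $I\cup\{0\}=Z\cup\{u,v\}$, the d-separation gives

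$$\log P_\theta(y\mid x_I)=\log P_\theta(w_u\mid w_Z)+\log P_\theta(w_v,w_Z)-\log P_\theta(x_I).$$

The three terms omit $v$, $u$ and $0$ respectively, so their $\chi$-weighted sums vanish. Hence $|\Lambda(p)|\le\eta\sum_w|\chi(w)|$. Now let $\eta\to0$.

**Stage 2.** *There is a smooth curve $p_\varepsilon\in\mathcal M^{\mathcal B}$, defined for $\varepsilon$ in an open interval around $0$, such that $p_0$ is uniform and $\frac{d}{d\varepsilon}\Lambda(p_\varepsilon)\ne0$ at $\varepsilon=0$.*

We first select a tree of arcs. Recall the set $D^+$ from the proof of Theorem 1. The arcs within $D^+$ that leave hidden nodes connect $D^+$. Choose one such outgoing arc for each hidden node of $D^+$. This gives a forest, which we extend by further such arcs to a spanning tree of $D^+$. Attach each $j\in J\setminus D$ by one arc from $j$ into $D^+$, which exists because $j\in\mathrm{Fa}(D)$. Finally, delete hidden leaves repeatedly. The only arc of a hidden leaf is outgoing, so its deletion removes no outgoing arc of another node.

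The resulting tree $\mathcal T$ contains $D\cup J$ and has these properties:

- Each hidden node has degree at least two and has an outgoing arc.
- Each node of $D$ has at least one incoming arc and no outgoing arc.
- Each node of $J\setminus D$ has exactly one arc, and it is outgoing.

For $a\in J$, let $q_a$ be uniform and let $\phi_a=\sigma$. For every other node $a$ of $\mathcal T$, let $q_a$ be a positive distribution with $q_a(1)=r$, and let $\phi_a(k)=\mathbf 1[k=1]-r$. Here $r>0$ is small. Each $\phi_a$ has mean zero under $q_a$.

Give each node $a$ that has a parent in $\mathcal T$ the table

$$q_a\cdot(1+\varepsilon_a\psi_a),\qquad\psi_a=\phi_a\prod_{b\to a\text{ in }\mathcal T}\phi_b,$$

where each function is evaluated at the value of its own node. These tables are positive and normalized when the $\varepsilon_a$ are small. A root $a$ of $\mathcal T$ has the table $q_a$, and a node outside $\mathcal T$ has a uniform table $q_a$. Then

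$$P(w)=\prod_{i=0}^Mq_i(w_i)\cdot\mathbb E\prod_a(1+\varepsilon_a\psi_a),$$

where the expectation is over independent hidden nodes $b$ with laws $q_b$. It follows that

$$\Lambda=\sum_w\chi(w)\log\mathbb E\prod_a(1+\varepsilon_a\psi_a).$$

The Taylor coefficient of $\prod_a\varepsilon_a$ in this logarithm is the joint cumulant of the variables $\psi_a$. We compute it by the formula of Leonov and Shiryaev [1959]: a joint cumulant of products is the sum, over the partitions of the individual factors that connect all the products, of the product of the cumulants of the blocks.

Each observed node of $\mathcal T$ occurs in exactly one $\psi_a$, as a constant factor. Each hidden node $b$ occurs in $d_b\ge2$ of them. A block that involves two different hidden nodes has cumulant zero, by independence. The incidence graph between the products $\psi_a$ and the hidden nodes is a tree, so splitting the occurrences of one hidden node into several blocks disconnects the products. Only the partition with one block per hidden node remains.

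The coefficient of $\prod_a\varepsilon_a$ in $\Lambda$ is therefore

$$\prod_b\kappa_{d_b}(\phi_b)\cdot\sum_w\chi(w)\prod_{i\in D\cup J}\phi_i(w_i),$$

where $\kappa_d$ denotes the $d$-th cumulant. For $d\ge2$, the cumulant $\kappa_d(\phi_b)$ is that of a Bernoulli variable, namely $r+O(r^2)$. The sum over $w$ is a positive multiple of $\prod_{i\in D\setminus J}(1-n_ir)$. So the coefficient is non-zero for small $r$.

The class occurs in exactly one $\psi_a$. Call the corresponding parameter $\varepsilon$. At $\varepsilon=0$ the class is uniform and independent of the features. There, $\partial\Lambda/\partial\varepsilon$ is an analytic function of the other parameters $\varepsilon_a$, and it has a non-zero Taylor coefficient. Fixing those parameters at small values where it does not vanish gives the curve.

**Stage 3: proof of (a).** Take the counts $N(w)=2+\chi(w)\ge1$. Then

$$\ell(p)=2\sum_w\log p(y\mid x)+\Lambda(p).$$

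The uniform classifier $p_0$ maximizes the first term, and $\Lambda(p_0)=0$. By Stage 2, $\ell(p_\varepsilon)$ has non-zero derivative at $0$. Hence $\max_{\mathcal C}\ell>\ell(p_0)$.

Both $\mathcal C$ and the counts are invariant under permuting the values of any feature outside $J$. If the maximizer were unique, it would be invariant too, and so would depend only on $w_J$. It is positive, so Stage 1 would give $\Lambda=0$ and therefore $\max_{\mathcal C}\ell\le\ell(p_0)$. This contradiction shows that there are at least two maximizers. The other claims of (a) follow from Proposition 1 and Theorem 1.

**Stage 4: proof of (b) when $n_0=2$.** By Stage 3 there are maximizers $p',p''$, a feature vector $x^*$ and positive integers $\alpha,\beta$ such that

$$p'(1\mid x^*)<\mu<p''(1\mid x^*),\qquad\mu=\frac{\alpha}{\alpha+\beta}.$$

Let $\mathcal C_-$, $\mathcal C_0$ and $\mathcal C_+$ be the compact subsets of $\mathcal C$ on which $p(1\mid x^*)$ is at most $\mu$, equal to $\mu$ and at least $\mu$, respectively. For an integer $k>\alpha+\beta$, put

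$$\ell_1(p)=k\,\ell(p)-\alpha\log p(1\mid x^*)-\beta\log p(2\mid x^*).$$

This is the log-likelihood of another data set with positive counts. The sum of the last two terms has its unique minimum at $p(1\mid x^*)=\mu$. Since $p'$ and $p''$ maximize $\ell$, the maxima $V_-,V_0,V_+$ of $\ell_1$ on the three sets satisfy

$$V_0<\min(V_-,V_+).\tag{9}$$

We may also arrange that $V_-\ne V_+$. Suppose that both equal $V$. Replace $\ell_1$ by $k'\ell_1+\log p(1\mid x^*)$ for a large integer $k'$, which is again the log-likelihood of a data set. Its maximum on $\mathcal C_-$ is at most $k'V+\log\mu$. Its maximum on $\mathcal C_+$ is strictly larger, because by (9) the maximizer of $\ell_1$ there has $p(1\mid x^*)>\mu$. For large $k'$, the inequality (9) persists.

Take a maximizer on the side with the smaller maximum. By (9) it does not lie in $\mathcal C_0$, so it is a local maximum on $\mathcal C$, and it is not global.

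Now consider the parameters $\theta$ for which $p_\theta$ lies on that side and has log-likelihood above $V_0$. They form an open set, which is non-empty because $\mathcal M^{\mathcal B}$ is dense in $\mathcal C$. A continuous path that starts there and never decreases the likelihood cannot meet $\mathcal C_0$. So it stays at least $\delta=|V_+-V_-|$ below the supremum.

**Stage 5: proof of (b) when $X_0$ has no hidden parent.** For $p$ positive on $y\in\{1,2\}$, let $\rho(p)$ be $p$ conditioned on $y\in\{1,2\}$.

The table of the class involves only observed variables. Multiply its entries for $y>2$ by $\gamma>0$ and renormalize. This multiplies $P(y,x)$ by a function of $x$, and by a further factor $\gamma$ when $y>2$. Letting $\gamma\to0$ shows that $\rho(p)\in\mathcal C$ for $p\in\mathcal M^{\mathcal B}$. By continuity the same holds for all $p\in\mathcal C$ in the domain of $\rho$.

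Let $\mathcal C'$ be the compact set of classifiers in $\mathcal C$ that are supported on $y\in\{1,2\}$, and use only data with $y\in\{1,2\}$. Stages 3 and 4 apply to $\mathcal C'$: it has the same symmetries, Stage 1 holds for it, and it contains the curve $\rho(p_\varepsilon)$, with $\Lambda(\rho(p_\varepsilon))=\Lambda(p_\varepsilon)$.

For these data, $\rho$ is continuous wherever the likelihood is finite. It fixes the points of $\mathcal C'$ and never decreases the likelihood. So the non-global local maximum on $\mathcal C'$ is also one on $\mathcal C$. The statement about paths follows when the side of $p_\theta$ is taken to be the side of $\rho(p_\theta)$. ∎

### Proof of Theorem 4

No two observed variables are d-separated by an observed set, so Condition S holds. The only class family is $\{0,1,2\}$, so $\mathcal M^L$ contains every positive classifier. Call the hidden variable $U$. Ampleness means $n_U\ge n_1n_2$.

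Let $n_1\le n_2$, and let $p$ be a positive classifier. Let $X_1$ be uniform. Let $U$ equal each pair $(a,b)$ with $a\le n_1$, $b\le n_2$ and $b\ne a$ with probability $t$, and let it be blank otherwise. This uses at most $n_1n_2$ values. Set $X_2=b$ if $U=(X_1,b)$, and $X_2=X_1$ otherwise. Draw the class from $p(\cdot\mid a,b)$ if $U=(a,b)$ and $X_2=b$. In all other cases $X_2=X_1$, and we draw the class from $p(\cdot\mid X_2,X_2)$.

Given $x=(a,b)$ with $b\ne a$, we must have $U=(a,b)$, so the prediction is exact. Given $x=(a,a)$, the variable $U$ is blank with probability $1-O(t)$. Thus (8) holds, and Stage 3 of the proof of Theorem 2 gives $\mathcal M^{\mathcal B}=\mathcal M^L$.

Now let $n_1\ge2^{n_2}$. We use an argument of the kind behind the instrumental inequality [Pearl, 1995]. List all functions from $\{1,\dots,n_2\}$ to $\{1,2\}$ as $h_1,\dots,h_{n_1}$, allowing repeats. Under any parameters we can write $X_0=h(X_2)$, where the random function $h$ is determined by $U$ and independent noise. In particular $h$ is independent of $X_1$. Some index $a$ has $P(h=h_a)\ge2^{-n_2}$, and therefore

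$$P\bigl(X_0=h_a(X_2)\mid X_1=a\bigr)\ge2^{-n_2}.$$

Hence the positive classifier with $p(h_a(b)\mid a,b)=2^{-n_2-1}$ for all $a,b$ is not in $\mathcal M^{\mathcal B}$. ∎
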